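\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\e{\varepsilon}
\newcommand\E{\mathbb{E}}
\renewcommand\P{\mathbb{P}}
\renewcommand\S{\mathcal{S}}
\newcommand\cR{\mathcal{R}}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\begin{center}
{\huge Estimating $\alpha$ from a Permanental Graph}\\[1em]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The Permanental Graph Model of Xiang and McCullagh gives a directed graph $G$ on $n$ vertices a probability proportional to $\beta^{\#G}\per_\alpha(G)$. Its degree distribution does not involve $\alpha$, and we ask how much one observed graph reveals about this parameter. A consistent estimator exists if and only if $\limsup n\beta\le 1$. Slightly above the threshold, at $n\beta=1+\e$, the Fisher information is $(2/\alpha)\log(1/\e)+O(1)$. At the threshold there is a second transition, in $\alpha$ itself. Compared with a directly observed Ewens permutation, the graph retains asymptotically two thirds of the information when $\alpha\log\alpha-\alpha+1<\log 2$, that is, for $\alpha$ between about $0.090$ and $2.391$. It retains asymptotically all of the information when the inequality is reversed. The proofs combine the delete-and-repair projection with a character bound for the symmetric group.
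\end{abstract}

\section{Introduction}

A permutation $\sigma\in\S_n$ drawn from the Chinese restaurant process CRP$(\alpha)$ has about $\alpha\log n$ cycles, so $\alpha$ can be estimated from a single draw \cite{ewens,pitman}. Xiang and McCullagh \cite{xm} extended this distribution to all directed graphs $G\in\{0,1\}^{n\times n}$ by putting
\begin{align*}
P_{n,\alpha}(G)\doteq\frac{\beta^{\#G}\per_\alpha(G)}{\alpha_{n\uparrow1}\,\beta^n(1+\beta)^{n^2-n}},
\qquad \per_\alpha(G)\doteq\sum_{\sigma\subset G}\alpha^{\#\sigma}.
\end{align*}
Here $\#G$ counts edges, $\#\sigma$ counts cycles, $\alpha_{n\uparrow1}=\alpha(\alpha+1)\cdots(\alpha+n-1)$, and $\sigma\subset G$ means that $G_{i,\sigma(i)}=1$ for all $i$. They computed the degree distribution and showed that the model is not projective. Since that degree distribution is free of $\alpha$, one may ask whether $\alpha$ can be learned from the graph at all. The next calculation turns this into a missing data problem.

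\begin{proof}[Calculation]
With $p\doteq\beta/(1+\beta)$, the probability function reads
\begin{align*}
P_{n,\alpha}(G)=\sum_{\sigma\subset G}\frac{\alpha^{\#\sigma}}{\alpha_{n\uparrow1}}\,p^{\#G-n}(1-p)^{n^2-\#G}.
\end{align*}
Thus $G$ consists of a hidden CRP$(\alpha)$ permutation $\sigma$, with every other edge added independently with probability $p$. The score for $\alpha$ is $\alpha^{-1}(\E[\#\sigma\mid G]-\E\,\#\sigma)$, so the Fisher information is
\begin{align}\label{fisher}
I_n(\alpha)=\frac{\Var(\#\sigma)-\E\Var(\#\sigma\mid G)}{\alpha^2}
=\frac{\log n}{\alpha}-\frac{\E\Var(\#\sigma\mid G)}{\alpha^2}+O(1).
\end{align}
The term $\alpha^{-1}\log n$ is the information in $\sigma$. The subtracted term is the part lost to the added edges.
\end{proof}

The closest earlier work concerns recovery of $\sigma$. For $\alpha=1$ the model is the planted matching model. Ding, Wu, Xu and Yang \cite{dwxy}, confirming a prediction of \cite{ssz}, proved that for $p=c/n$ all but $o(n)$ edges of $\sigma$ can be recovered exactly when $c\le1$. Planted cycles in undirected graphs are treated in \cite{gsxy}, and testing for the presence of a planted matching in \cite{aalrs}. These results do not decide our question in either direction. Changing $O(\log n)$ edges can merge all the cycles of $\sigma$, so an almost correct reconstruction need not estimate $\alpha$. Conversely, failure to reconstruct $\sigma$ does not preclude learning the single number $\#\sigma$.

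We show that estimation of $\alpha$ nevertheless has the same threshold, and we compute the information below, at and above it. At the threshold the answer depends discontinuously on $\alpha$, although the joint law of the number of permutations in $G$ and their mutual distances is free of $\alpha$. Section \ref{results} states the results, and Section \ref{proofs} proves them.

\section{Information in a Permanental Graph}\label{results}

Throughout, $\alpha>0$ is fixed and $\beta=\beta_n>0$ may vary with $n$. Put
\begin{align*}
\psi(\alpha)\doteq\alpha\log\alpha-\alpha+1 .
\end{align*}
The equation $\psi(\alpha)=\log2$ has two roots, $\alpha_-\approx0.090$ and $\alpha_+\approx2.391$, and $\psi<\log 2$ exactly between them.

\begin{theorem}[Fisher Information]\label{info}
\leavevmode
\begin{enumerate}
\item[(a)] If $n\beta=1+\e$ with $\e\ge n^{-1/3}\log n$, then
\begin{align*}
I_n(\alpha)=\frac2\alpha\max\Big\{\log\frac1\e,\,0\Big\}+O(1),
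\end{align*}
uniformly in $n\geq 2$ and $\e$, and locally uniformly in $\alpha$.
\item[(b)] Suppose that $n\beta\le1+O(n^{-1/3})$ and that $\max\{1-n\beta,\,n^{-1/3}\}=n^{-\theta+o(1)}$, where $0\le\theta\le1/3$. Then
\begin{align*}
\lim_{n\to\infty}\frac{I_n(\alpha)}{\alpha^{-1}\log n}=
\begin{cases}1-\theta&\text{if }\psi(\alpha)<\log2,\\ 1&\text{if }\psi(\alpha)>\log2.\end{cases}
\end{align*}
When $\theta=0$, the limit is $1$ for every $\alpha$.
\end{enumerate}
\end{theorem}

The limiting fraction of the information in $\sigma$ that survives in $G$ is therefore as follows, for $0<\theta<1/3$.
\begin{center}
\begin{tabular}{c|ccccc}
$n\beta$ & $c<1$ & $1-n^{-\theta}$ & $1+O(n^{-1/3})$ & $1+n^{-\theta}$ & $c>1$\\ \hline
$\alpha\in(\alpha_-,\alpha_+)$ & $1$ & $1-\theta$ & $2/3$ & $2\theta$ & $0$\\
$\alpha\notin[\alpha_-,\alpha_+]$ & $1$ & $1$ & $1$ & $2\theta$ & $0$
\end{tabular}
\end{center}

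\subsection{A Threshold for Estimation}

\begin{definition}
A vertex $i$ is \emph{ambiguous} if two permutations contained in $G$ disagree at $i$. Let $U$ be the set of ambiguous vertices, and put $M\doteq|U|$. All permutations in $G$ have the same cycles avoiding $U$. These are the \emph{forced cycles}, and $K$ denotes their number. Define
\begin{align*}
\hat\alpha\doteq K\Big/\log\frac{n+1}{M+1},
\end{align*}
with $\hat\alpha=1$ if $M=n$.
\end{definition}

The estimator does not use $\beta$ and requires no permanent to be evaluated. One bipartite matching and one decomposition into strong components yield $U$ \cite{dm}.

\begin{theorem}[Estimation Threshold]\label{threshold}
\leavevmode
\begin{enumerate}
\item[(a)] If $\limsup n\beta\le1$, then $M/n\to0$ in probability, and
\begin{align*}
\Big(\log\frac{n+1}{M+1}\Big)^{1/2}(\hat\alpha-\alpha)\Rightarrow N(0,\alpha).
\end{align*}
\item[(b)] If $\liminf n\beta>1$, then $\chi^2(P_{n,\alpha}\,\|\,P_{n,1})$ is bounded in $n$ for every $\alpha$. Moreover, on each compact subset of $(0,\infty)$ we have $\|P_{n,\alpha}-P_{n,\alpha'}\|_{\rm TV}\le C|\alpha-\alpha'|$, with $C$ independent of $n$.
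\end{enumerate}
Hence, on any nondegenerate interval of values of $\alpha$, a consistent estimator exists if and only if $\limsup n\beta\le1$.
\end{theorem}

In the setting of Theorem \ref{info}(b), the proof shows that $M+1=n^{\theta+o_P(1)}$. The asymptotic variance of $\hat\alpha$ is then $\alpha/((1-\theta)\log n)$, which attains the information bound for $\alpha_-<\alpha<\alpha_+$.

\subsection{An Averaging Bound}

The upper bounds on information come from a statement about arbitrary sets of permutations. For $\Re a>0$ and a permutation $\tau$ of $M$ points, put
\begin{align*}
\ell_a(\tau)\doteq a^{\#\tau}M!/a_{M\uparrow1}.
\end{align*}
For real $a$ this is the density of CRP$(a)$ with respect to the uniform law. Write $|\rho|$ for the number of points moved by $\rho$.

\begin{proposition}\label{avg}
Let $M\ge1$ and let $\tau$ be uniform on $\S_M$.
\begin{enumerate}
\item[(a)] There is $C=C(\alpha)$ such that, for all $\rho\in\S_M$,
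\begin{align*}
\E[\ell_\alpha(\tau)\ell_\alpha(\tau\rho)]\le C\Big(\frac{M}{|\rho|\vee1}\Big)^{(\alpha-1)^2}.
\end{align*}
\item[(b)] Let $\gamma>\psi(\alpha)$ and $\eta>0$. For a nonempty set $\cR\subset\S_M$, let $\rho,\rho'$ be independent uniform elements of $\cR$, and put
\begin{align*}
W(a)\doteq\frac1{|\cR|}\sum_{\pi\in\cR}\ell_a(\tau\pi),\qquad
D\doteq|\rho^{-1}\rho'|,\qquad B\doteq\E\Big(\frac{M}{D\vee1}\Big)^{\gamma}.
\end{align*}
Then $\E[W'(\alpha)^2/W(\alpha)]\le CB^\eta$, where $C=C(\alpha,\gamma,\eta)$ is locally bounded in $\alpha$.
\end{enumerate}
\end{proposition}

The origin of the constant $\log 2$ can be seen before going through the details.

\begin{proof}[Proof sketch for Theorem \ref{info}]
The forced cycles carry information about $\alpha^{-1}\log(n/M)$. Above the threshold, $M$ is of order $\e^2n$, and two random permutations in $G$ differ at a comparable number of vertices. Proposition \ref{avg}(b) then shows that the ambiguous part adds only $O(1)$.

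At the threshold, $M$ is of order $n^{1/3}$, so the forced cycles supply two thirds of the total. The other permutations in $G$ arise from $\sigma$ by switching along alternating cycles. About $\log s$ of these cycles have length at most $s$, which gives about $2^{\log s}=s^{\log2}$ competitors at scale $s$. On the vertices involved, $\sigma$ has weight $\ell_\alpha\approx s^{\psi(\alpha)}$, while a competitor has mean weight about one. If $\psi(\alpha)>\log2$, the hidden permutation outweighs all its distant competitors together. If $\psi(\alpha)<\log2$, Proposition \ref{avg}(b) applies with $\psi(\alpha)<\gamma<\log2$, and the last third is lost.
\end{proof}

A similar comparison governs additive martingales of branching random walks, and our use of a complex parameter with a moment of order near one follows Biggins \cite{biggins}. The independence between branches used there is not available here. We replace it by interpolation and a character bound. Characters were applied to cycle counts of products of random permutations in \cite{gamburd,cp}.

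\section{Conclusion}

The parameter $\alpha$ of a permanental graph can be learned precisely when the noise adds, asymptotically, at most one edge per vertex. For moderate $\alpha$, counting forced cycles is efficient. For extreme $\alpha$, the ambiguous part of a critical graph holds a further third of the information.

Two boundary cases are not covered by Theorem \ref{info}. What fraction of the information survives at $\alpha=\alpha_\pm$? And for $\alpha\notin[\alpha_-,\alpha_+]$, how does the fraction fall from $1$ to $2/3$ as $n^{1/3}(n\beta-1)$ grows from a constant to $\log n$?

\section{Proofs}\label{proofs}

Constants $C$ may change from line to line, and ``whp'' means with probability tending to one. For $A\subset[n]$, let $\sigma_A$ be the permutation of $A$ obtained by deleting and repairing all other vertices. Let $K_A(\sigma)\doteq\#\sigma-\#\sigma_A$ be the number of cycles avoiding $A$. We use two standard facts \cite{pitman,kov}.

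\begin{enumerate}
\item[(R1)] If $\sigma$ is CRP$(\alpha)$, then $\sigma_A$ is CRP$(\alpha)$ and is independent of $K_A(\sigma)$. The latter is a sum of independent Bernoulli variables with means $\alpha/(\alpha+i)$, $|A|\le i<n$. This follows by seating $A$ first.
\item[(R2)] If $\rho$ moves only points of $A$, then $(\sigma\rho)_A=\sigma_A\rho$ and $K_A(\sigma\rho)=K_A(\sigma)$. This holds because $\sigma\rho$ and $\sigma$ agree off $A$.
\end{enumerate}
In particular, the cycle count of CRP$(\alpha)$ on $m$ points has mean and variance $\alpha\log(m+1)+O(1)$, and fourth central moment $O(\log^2(m+2))$.

\begin{proof}[Proof of Proposition \ref{avg}]
Norms refer to the uniform law on $\S_M$. For a partition $\lambda$ of $M$, let $\chi_\lambda$ be the irreducible character, and put $d(\lambda)\doteq M-\max(\lambda_1,\lambda_1')$. Roichman's theorem \cite{roichman} provides absolute constants $b_0>0$ and $0<q_0<1$ such that, for $M>4$ and all $\lambda,\rho$,
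\begin{align*}
|\chi_\lambda(\rho)|/\chi_\lambda(1)\le\max\{\lambda_1/M,\ \lambda_1'/M,\ q_0\}^{b_0|\rho|}.
\end{align*}
For a class function $f=\sum f_\lambda\chi_\lambda$, orthogonality therefore gives, with an absolute $b>0$ and for all $M$,
\begin{align}\label{char}
\big|\E[f(\tau\rho)\overline{f(\tau)}]\big|
=\Big|\sum_\lambda|f_\lambda|^2\frac{\chi_\lambda(\rho)}{\chi_\lambda(1)}\Big|
\le C\sum_\lambda|f_\lambda|^2e^{-b\,d(\lambda)|\rho|/M}.
\end{align}

\emph{Smoothing operators.} For $1\le m\le M$, define $N_mf(\tau)$ as the average of $f(\tau\pi)$, where $\pi$ is a uniform even permutation of a uniform $m$-subset $A$. The law of $\pi$ is invariant under conjugation. Hence the $N_m$ commute, and $N_m\chi_\lambda=\nu_\lambda(m)\chi_\lambda$ for scalars $\nu_\lambda(m)$. Each $N_m$ is a contraction on every $L^r$, and $N_1=I$.

In the representation $\lambda$, the scalar $\nu_\lambda(m)$ is the average over $A$ of the orthogonal projection onto the vectors fixed by the even permutations of $A$. This representation contains a unit vector fixed by all even permutations of some set $A_0$ of size $\max(\lambda_1,\lambda'_1)$, namely one that is symmetric in the first row or antisymmetric in the first column. Evaluating at that vector gives $\nu_\lambda(m)\ge\P(A\subset A_0)$, so
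\begin{align}\label{eig}
0\le1-\nu_\lambda(m)\le\min\{1,\ m\,d(\lambda)/M\}.
\end{align}

For $|A|=m$ we have the factorization
\begin{align}\label{factor}
\ell_a(\tau)=\Lambda_A(\tau)\,\ell_a(\tau_A),\qquad
\Lambda_A(\tau)\doteq a^{K_A(\tau)}\prod_{i=m}^{M-1}\frac{i+1}{i+a}.
\end{align}
By (R2), multiplication by $\pi$ leaves $\Lambda_A$ unchanged. The average of $\ell_a(\tau_A\pi)$ over even $\pi$ equals $1$ if $m=1$, and $1\pm\prod_{i=0}^{m-1}(a-i)/(a+i)$ otherwise. Its modulus is at most $2$, since $\Re a>0$. Minkowski's inequality and (R1) now give, for $1\le r\le2$,
\begin{align}\label{smooth}
\|N_m\ell_a\|_r^r\le2^r\prod_{i=m}^{M-1}\frac{i+|a|^r}{i+1}\Big|\frac{i+1}{i+a}\Big|^r
\le C\Big(\frac Mm\Big)^{e_r(a)},
\end{align}
where $e_r(a)\doteq|a|^r-1-r(\Re a-1)$. The constant is locally uniform in $a$.

\emph{Part (a).} Take $f=\ell_\alpha$, and note that $e_2(\alpha)=(\alpha-1)^2$. For $1\le t\le M/2$, apply (\ref{eig}) and (\ref{smooth}) with $m=\lfloor M/(2t)\rfloor$ to obtain
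\begin{align*}
\sum_{d(\lambda)\le t}|f_\lambda|^2\le4\|N_mf\|_2^2\le Ct^{(\alpha-1)^2}.
\end{align*}
Taking $m=1$ shows that the same bound holds for $t>M/2$, and also settles the case $|\rho|=0$. For $|\rho|=s\ge1$, the right side of (\ref{char}) is at most
\begin{align*}
C\sum_{k\ge0}e^{-bk}\big((k+1)M/s\big)^{(\alpha-1)^2}\le C(M/s)^{(\alpha-1)^2}.
\end{align*}

\emph{Part (b).} Let $Tf(\tau)$ be the average of $f(\tau\pi)$ over $\pi\in\cR$, so that $W(a)=T\ell_a$. By (\ref{char}), every class function satisfies
\begin{align*}
\|Tf\|_2^2\le C\sum_\lambda|f_\lambda|^2\,\E e^{-b\,d(\lambda)D/M}.
\end{align*}
For $1\le d\le M$ we have $\E e^{-bdD/M}\le CBd^{-\gamma}$. Fix an integer $j\ge\gamma$, and put $R_m\doteq(I-N_m)^j$. By (\ref{eig}), $R_m$ annihilates the terms with $d(\lambda)=0$, and
\begin{align*}
\|TR_mf\|_2^2\le CB(m/M)^\gamma\|f\|_2^2 .
\end{align*}
Also $\|TR_mf\|_1\le2^j\|f\|_1$. Class functions form an $L^r$ space over the set of conjugacy classes, so the Riesz--Thorin theorem yields
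\begin{align}\label{interp}
\|TR_mf\|_r\le C\big(B(m/M)^\gamma\big)^{1-1/r}\|f\|_r,\qquad1\le r\le2.
\end{align}

Put $Q_m\doteq I-R_m=\sum_{i=0}^{j-1}(I-N_m)^iN_m$. Then $Q_1=I$ and $\|Q_mf\|_r\le2^j\|N_mf\|_r$, and commutativity gives
\begin{align*}
Q_m-Q_{2m}=R_{2m}Q_m-R_mQ_{2m}.
\end{align*}
Let $m_*$ be the largest power of two not exceeding $M$. Write $I=Q_{m_*}+\sum_m(Q_m-Q_{2m})$, the sum running over powers of two below $m_*$. By (\ref{smooth}) and (\ref{interp}),
\begin{align}\label{dyadic}
\|W(a)\|_r\le C+CB^{1-1/r}\sum_m(m/M)^{(\gamma(r-1)-e_r(a))/r}.
\end{align}
As $r\downarrow1$, the ratio $e_r(\alpha)/(r-1)$ tends to $\psi(\alpha)<\gamma$. Choose $r\in(1,2)$ with $1-1/r\le\eta$ and $e_r(\alpha)<\gamma(r-1)$. The last inequality persists on a closed complex disc about $\alpha$. Since $B\ge1$, (\ref{dyadic}) gives $\E|W(a)|\le CB^\eta$ on that disc.

Let $W^*$ be the maximum of $|W|$ on the disc of half the radius. Cauchy's formula gives $\E W^*\le CB^\eta$, and also $|W'|,|W''|\le CW^*$ on a real interval about $\alpha$. On this interval $W$ is positive. Taylor's formula with increment $-W'(\alpha)/(C_1W^*)$, for a large enough constant $C_1$, therefore gives
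\begin{align*}
0\le W(\alpha)-W'(\alpha)^2/(2C_1W^*).
\end{align*}
Thus $W'(\alpha)^2/W(\alpha)\le2C_1W^*$, and (b) follows. The same discs and constants serve for all parameters near $\alpha$.
\end{proof}

We return to the graph. Put $H_{ij}\doteq G_{i,\sigma(j)}$. The matrix $H$ has unit diagonal and independent Bernoulli$(p)$ entries elsewhere, and it is independent of $\sigma$. The permutations in $G$ are exactly the products $\sigma\rho$ with $\rho\subset H$. By a \emph{cycle of $H$} we mean a directed cycle of length at least two. Then $U$ is the union of the cycles of $H$, so $U$ is independent of $\sigma$.

From now on, $D$ and $B$ are as in Proposition \ref{avg}(b), computed given $H$ for the set $\cR=\{\rho\subset H\}$ of permutations of $U$. Thus $D$ is the Hamming distance between two independent uniform permutations in $G$, and $D\le M$. Note that $B$ is both a function of $H$ and a function of $G$.

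Three lemmas on $H$ are needed. The first and third are estimates of a familiar kind for random digraphs; see \cite{ls,gs} for finer results on strong components. The second is a version of \cite[Lemmas 1 and 2]{dwxy} with the dependence on $\e$ that we require. Its proof uses depth-first search in the manner of \cite{ks}.

\begin{lemma}\label{size}
If $n\beta<1$, then $\E M\le(1-n\beta)^{-1}$. If $n\beta\le1+\e$ with $n^{-1/3}\le\e\le1$, then $\E M\le C\e^2n$.
\end{lemma}

\begin{proof}
The expected number of vertices on cycles of length $k$ is at most $(n\beta)^k$. Summing over $k$ proves the first claim.

For the second, let $s_h$ be the probability that a Poisson$(1+\e)$ branching process survives $h$ generations. Since $1-e^{-x}\le x/(1+x/2)$, we have $1/s_{h+1}\ge1/((1+\e)s_h)+1/2$. Hence $s_h\le2e/h$ for $h=\lfloor1/\e\rfloor$. This process dominates breadth-first search in $H$, because $-\log(1-p)\le\beta$.

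Suppose the shortest cycle through $v$ is longer than $2h$. Then the forward search from $v$ reaches depth $h$. So does the backward search from $v$ among vertices outside the forward ball of radius $h$, and this search examines only new pairs. The event thus has probability at most $s_h^2$, and
\begin{align*}
\E M\le\sum_{k\le2h}(1+\e)^k+ns_h^2\le C(\e^{-1}+\e^2n)\le C\e^2n.\tag*{\qedhere}
\end{align*}
\end{proof}

\begin{lemma}\label{far}
There are absolute constants $\delta>0$ and $n_0$ such that, if $n\ge n_0$ and $n\beta=1+\e$ with $n^{-1/3}\log n\le\e\le1$, then
\begin{align*}
\P(D\le\delta\e^2n)\le e^{-\delta\e^3n}.
\end{align*}
\end{lemma}

\begin{proof}
When $\alpha=1$, $\sigma$ is itself uniform among the permutations in $G$, given $G$. So $D$ has the law of $|\rho|$ for a uniform $\rho\subset H$. The expected number of $\rho\subset H$ with $|\rho|\le\delta\e^2n$ is at most $\sum_{s\le\delta\e^2n}(np)^s\le(n+1)e^{\delta\e^3n}$. Since $\e^3n\ge\log^3n$, it suffices to show that $H$ has $e^{\Omega(\e^3n)}$ cycles with probability $1-e^{-\Omega(\e^3n)}$.

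Generate $H$ by giving each vertex a Poisson process of rate $n\log(1+\beta)$ on $[0,1]$. Each point is an outgoing edge with an independent uniform head. We reveal edges in three steps, marking at most $\e n/4$ vertices as used.

\emph{Step 1: a path.} Run a depth-first search as follows. Read the process of the top vertex of the stack until an edge to an unused vertex appears, then push that vertex and mark it used. Pop a vertex when its process is exhausted, and push any unused vertex if the stack is empty. Stop when $k=\lfloor\e n/8\rfloor$ vertices are used.

For large $n$, new vertices appear at rate at least $1+\e/3$ per unit of time read. We have $(1+\e/3)(1-\e/8)\ge1+\e/6$. By a Poisson tail bound, the total time read is therefore at most $k(1-\e/8)$, except with probability $e^{-\Omega(\e^2k)}$. In that case the stack, which is a directed path, carries unread time at least $k\e/8\ge\e^2n/100$.

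Let $\kappa\ge8$ be a large absolute constant, and put
\begin{align*}
g\doteq\kappa/\e,\qquad z\doteq\lfloor\kappa/\e^2\rfloor,\qquad q\doteq\lfloor\e^3n/(400\kappa)\rfloor .
\end{align*}
Cut from the path consecutive blocks $X_1,Y_1,\dots,X_q,Y_q$, each with unread time in $[g,g+1]$. Each block has at least $g$ vertices.

\emph{Step 2: entrances.} For $i=1,\dots,q$ in turn, grow a set $Z_i$ starting from $X_i$. While $|Z_i|<z$, take an untreated vertex of $Z_i$ and test $\lceil(1-\e/4)n\rceil$ unused vertices for an edge into it. Add those found, without exceeding size $z$, and mark them used. Call $i$ good if we end with $|Z_i|\geq z$, and bad if the untreated vertices run out first. This step uses at most $qz\le\e n/400$ vertices, and tests only pairs not examined before.

The numbers found are independent binomials with mean at least $1$ and variance at most $2$. If $i$ is bad, one of the first $z$ partial sums falls at least $g$ below its mean. By Kolmogorov's inequality, this has probability at most $2z/g^2\le1/4$, given the past. Except with probability $e^{-q/8}$, we can therefore select $q'=\lceil q/2\rceil$ good indices.

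\emph{Step 3: cycles.} For distinct selected indices, draw an arc $i\to j$ if the unread time of $Y_i$ contains an edge into $Z_j$. The arcs are independent, and each is absent with probability at most $e^{-gz/n}\le e^{-\kappa/(1600q)}$. Put $t=\lceil q'/100\rceil$. For $\kappa$ large, a union bound over at most $4^q$ pairs shows that, with probability at least $1-e^{-q}$, there is an arc from every $t$-set to every disjoint $t$-set.

On this event, let $V$ be any set of at least $4t$ selected indices. Run depth-first search in $V$ until the finished and unvisited sets have equal size. No arc leads from the first of these sets to the second, so both have fewer than $t$ elements. An arc from the last $t$ to the first $t$ vertices of the stack then closes a cycle missing at most $4t$ elements of $V$. A given vertex set of a cycle arises in this way from at most $\sum_{i\le4t}\binom{q'}i$ sets $V$. Hence, for large $n$, there are at least $2^{q'/2}$ such vertex sets.

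Each of these cycles lifts to a cycle of $H$, which enters $Z_i$, proceeds to $X_i$, and follows the path to its exit from $Y_i$. The sets $Z_i\cup Y_i$ are disjoint, so different vertex sets give different cycles of $H$.
\end{proof}

For $0<u<\theta$, let $U_u$ be the union of the strong components of $H$ having between $2$ and $n^u$ vertices, and put $U_\theta\doteq U$. These sets are functions of $G$. Indeed, the strong components are the classes generated by the relations $i\sim j$ whenever $\tau(i)=\tau'(j)$ for some $\tau,\tau'\subset G$.

\begin{lemma}\label{critical}
In the setting of Theorem \ref{info}(b), suppose $\theta>0$.
\begin{enumerate}
\item[(a)] For $0<u\le\theta$, we have $|U_u|=n^{u+o_P(1)}$, and at most $n^{u\log2+o_P(1)}$ permutations $\rho\subset H$ are supported in $U_u$. For $u<\theta$, whp every other $\rho\subset H$ has $|\rho|>n^u$.
\item[(b)] If $0<\gamma<\log2$, then $B\le\log^5n$ whp.
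\end{enumerate}
\end{lemma}

\begin{proof}
Put $\xi\doteq1/\max\{1-n\beta,n^{-1/3}\}$, $L\doteq\xi/\log n$ and $L'\doteq\xi\sqrt{\log\log n}$. Lemma \ref{size} gives $\E M=O(\xi)$, so $M\le L'$ whp. For $k\le L'$ we have $(np)^k\le(\log n)^{o(1)}$. For $k\le L$ we have $n(n-1)\cdots(n-k+1)p^k=1+O(k/\xi)$.

An \emph{ear} of a cycle is a directed path whose ends, possibly equal, lie on the cycle, and whose edges and inner vertices do not. A given $k$-cycle has on average at most $k^2(np)^j/n$ ears of length $j$. A cycle that meets another cycle has an ear of length at most $M$. The expected number of cycles of length at most $L$ with an ear of length at most $L'$ is at most $(\log n)^{o(1)}L^2L'/n=o(1)$. Hence
\begin{align}\label{isolated}
\text{whp, every cycle of length at most $L$ is disjoint from all other cycles.}
\end{align}

Let $J(s,t)$ count the cycles with length in $(s,t]$. For $1\le s\le t\le L$ and large $n$,
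\begin{align}\label{moments}
\E J(s,t)=\log(t/s)+O(1),\qquad\Var J(s,t)\le2\,\E J(s,t).
\end{align}
For the variance, note that a second cycle sharing an edge with a given one is determined by its ears on the given one. Conditionally on the given cycle, the expected number of such second cycles of length at most $L$ is at most $\sum_{i\ge1}(2L^3/n)^i=o(1)$. Edge-disjoint cycles are independent.

We also have $\E J(L,L')=o(\log n)$. With (\ref{moments}) this gives
\begin{align*}
J(1,n^u)=(u+o_P(1))\log n\quad(0<u<\theta),\qquad J(1,n)=(\theta+o_P(1))\log n .
\end{align*}
By (\ref{isolated}), for $u<\theta$ the set $U_u$ is whp the disjoint union of the cycles of length at most $n^u$, and it contains no other cycle. So $|U_u|\le n^uJ(1,n^u)$ and $|U_\theta|\le L'$ whp. For any fixed $u'<u\le\theta$, the set $U_u$ whp contains a cycle longer than $n^{u'}$. Since a permutation is determined by its cycles, (a) follows.

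For (b), put $w\doteq\sqrt{(\log2)/\gamma}>1$ and $x_i\doteq w^i\log\log n$ for $i\ge0$. By (\ref{moments}) and Chebyshev's inequality, $J(Le^{-x_i},L)\ge x_i/w$ for all $i$ with $x_i\le\log L$, except with probability $\sum_iC/x_i=o(1)$. By monotonicity, $J(s,L)\ge w^{-2}\log(L/s)$ then holds for all $1\le s\le L/\log n$.

A uniform $\rho\subset H$ contains each of the cycles in (\ref{isolated}) independently with probability $1/2$. Hence $\P(D\le s\mid H)\le2^{-J(s,L)}$. Since $M\le L\log^2n$ whp, it follows that whp
\begin{align*}
\P(D\le s\mid H)\le(\log n)(s/L)^\gamma\le(\log n)^3(s/M)^\gamma\qquad\text{for all }s\ge1,
\end{align*}
the first inequality being trivial for $s>L/\log n$. Summing over dyadic values of $s$ gives $B\le C\log^4n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{info}]
Put $\Delta\doteq\#\sigma_U-\E[\#\sigma_U\mid U]$ and $S\doteq\alpha^{-1}\E[\Delta\mid G]$. Since $\#\sigma=K+\#\sigma_U$, and $K$ and $U$ are functions of $G$,
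\begin{align*}
\E\Var(\#\sigma\mid G)=\E\Delta^2-\alpha^2\E S^2 .
\end{align*}
By (R1), $\E\Delta^2=\alpha\,\E\log(M+1)+O(1)$ and $\E S^4=O(\log^2n)$. So (\ref{fisher}) becomes
\begin{align}\label{master}
I_n(\alpha)=\frac1\alpha\,\E\log\frac{n+1}{M+1}+\E S^2+O(1).
\end{align}

Define $W$ as in Proposition \ref{avg}(b), with $\tau=\sigma_U$ and $\cR=\{\rho\subset H\}$. By (R2) and (\ref{factor}), taken at $a=\alpha$ on $[n]$,
\begin{align*}
\frac{P_{n,\alpha}(G)}{P_{n,1}(G)}=\frac1{|\cR|}\sum_{\rho\subset H}\ell_\alpha(\sigma\rho)=\Lambda_U(\sigma)W(\alpha),
\qquad S=\frac{W'(\alpha)}{W(\alpha)} .
\end{align*}
Write $\E_1$ for expectation when $\sigma$ is uniform. Under that law, given $H$, the factor $\Lambda_U(\sigma)$ has mean one and is independent of the uniform permutation $\sigma_U$. Let $F$ be an event determined by $B$, and hence by either of $G$ and $H$. For $\gamma>\psi(\alpha)$ and $\eta>0$, Proposition \ref{avg}(b) gives
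\begin{align}\label{score}
\E[S^2;F]=\E_1\big[W'(\alpha)^2/W(\alpha);F\big]\le C\,\E[B^\eta;F].
\end{align}
The case $M=0$ contributes nothing, since then $S=0$.

\emph{Part (a).} First let $\e\le1$. Lemma \ref{size} and Jensen's inequality bound $\E\log(M+1)$ from above, while Lemma \ref{far} and $M\ge D$ bound it from below. Together they give $\E\log(M+1)=\log(\e^2n)+O(1)$. Take $\gamma>\max\{\psi(\alpha),1\}$ and $\eta=1/\gamma$. The same lemmas give
\begin{align*}
\E B^{1/\gamma}\le\frac{\E M}{\delta\e^2n}+n\,\P(D\le\delta\e^2n)^{1/\gamma}=O(1).
\end{align*}
Now (\ref{master}) and (\ref{score}) prove the claim, with constants locally uniform in $\alpha$. A larger value of $\beta$ is obtained by adding independent edges to $G$. This operation does not depend on $\alpha$, so it cannot increase the Fisher information. That covers $\e>1$.

\emph{Part (b), $\theta=0$.} By Lemma \ref{size}, $\E\Var(\#\sigma\mid G)\le\E\Delta^2\le\alpha\log(\E M+1)+O(1)=o(\log n)$. Apply (\ref{fisher}).

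\emph{Part (b), $\theta>0$ and $\psi(\alpha)<\log2$.} By Lemma \ref{critical}(a) and bounded convergence, the first term of (\ref{master}) is $(1-\theta+o(1))\alpha^{-1}\log n$. Choose $\psi(\alpha)<\gamma<\log2$, $\eta=1/10$ and $F=\{B\le\log^5n\}$. By (\ref{score}) and Lemma \ref{critical}(b),
\begin{align*}
\E S^2\le C\sqrt{\log n}+\big(\E S^4\;\P(F^c)\big)^{1/2}=o(\log n).
\end{align*}

\emph{Part (b), $\theta>0$ and $\psi(\alpha)>\log2$.} Let $\sigma'$ be a conditionally independent copy of $\sigma$ given $G$, and fix $0<u_0<\theta$. We claim that whp $\sigma^{-1}\sigma'$ is supported in $U_{u_0}$.

Divide $[u_0,\theta]$ into finitely many intervals $[u,v]$, each satisfying
\begin{align}\label{mesh}
(v-u)(\alpha-1)^2<u_0(\psi(\alpha)-\log2).
\end{align}
Fix one of them and put $A=U_v$. Let $\cR'$ consist of the $\rho\subset H$ that are supported in $A$ but not in $U_u$. The posterior weight of a permutation in $G$ is proportional to $\alpha$ raised to its number of cycles. So by (R2),
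\begin{align}\label{posterior}
\P(\sigma^{-1}\sigma'\in\cR'\mid\sigma,H)\le\frac{\sum_{\rho\in\cR'}\ell_\alpha(\sigma_A\rho)}{\ell_\alpha(\sigma_A)}.
\end{align}
Given $H$, the permutation $\sigma_A$ has density $\ell_\alpha$. By Proposition \ref{avg}(a), Lemma \ref{critical}(a) and Markov's inequality given $H$, the numerator is at most $n^{v\log2+(v-u)(\alpha-1)^2+o_P(1)}$. For the denominator, (R1) gives
\begin{align*}
\log\ell_\alpha(\sigma_A)=\#\sigma_A\log\alpha-(\alpha-1)\log(|A|+1)+O(1)=(v\psi(\alpha)+o_P(1))\log n .
\end{align*}
By (\ref{mesh}), the ratio (\ref{posterior}) tends to zero in probability. Summing over the intervals proves the claim.

Now put $A=U_{u_0}$. By the claim and (R2), whp $\#\sigma-\#\sigma'=\#\sigma_A-\#\sigma'_A$. The exceptional event contributes $o(\log n)$ to $\E(\#\sigma-\#\sigma')^2$, because the fourth moment is $O(\log^2n)$. Since $A$ is a function of $G$, the pairs $(A,\sigma)$ and $(A,\sigma')$ have the same law. Therefore
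\begin{align*}
\E\Var(\#\sigma\mid G)=\tfrac12\E(\#\sigma-\#\sigma')^2
&\le2\,\E\Var(\#\sigma_A\mid A)+o(\log n)\\
&=(2\alpha u_0+o(1))\log n .
\end{align*}
Let $u_0\downarrow0$ and apply (\ref{fisher}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{threshold}]
(a) Lemma \ref{size} applies with any fixed $\e\in(0,1]$ for large $n$, so $\E M=o(n)$. Given $H$, (R1) shows that $K=K_U(\sigma)$ is a sum of independent Bernoulli variables. Its mean and variance are both $\alpha\log\frac{n+1}{M+1}+O(1)$, which tends to infinity in probability. The central limit theorem, applied conditionally on $H$, gives the claim.

(b) Adding independent edges cannot increase $\chi^2$, so for the first claim we may take $n\beta=1+\e$ with $\e\in(0,1]$ fixed. The likelihood ratio is the average of $\ell_\alpha(\sigma\rho)$ over $\rho\subset H$. Proposition \ref{avg}(a), applied on $[n]$, and Lemma \ref{far} give
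\begin{align*}
1+\chi^2(P_{n,\alpha}\,\|\,P_{n,1})\le C\,\E\Big(\frac n{D\vee1}\Big)^{(\alpha-1)^2}=O(1).
\end{align*}
The Lipschitz bound follows from $\sum_G|\partial_\alpha P_{n,\alpha}(G)|\le\sqrt{I_n(\alpha)}$ and Theorem \ref{info}(a).

Finally, if $\limsup n\beta>1$, then (b) holds along a subsequence. Along it, every nondegenerate interval contains two values of $\alpha$ whose laws stay within total variation distance $1/2$. No estimator is consistent at both.
\end{proof}

\end{document}
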